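\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ov}{\overline}
\newcommand{\Err}{\operatorname{Err}}

\begin{document}

\title{A necessary and sufficient condition for distinguishing\\ between distribution tail models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a model of light distribution tails can be distinguished from a model of heavier ones by an i.i.d.\ sample. The models are arbitrary Borel classes that are directed and closed under passing to lighter, respectively heavier, tails. The known general procedures require a distribution that separates the models. We show that separation is unnecessary and that there is only one obstruction: one model contains every tail lying beyond some sequence of tails of the other. In that case no procedure is asymptotically better than tossing a coin. In every other case there is a procedure with almost exponentially small error probabilities. For ordered models it compares the largest observations with benchmark curves, and for scale-invariant models it can be made location- and scale-free. The same criterion holds within the von Mises class. We also show that no test of the Gumbel domain against the Fr\'echet domain is both valid and consistent under the second-order condition, however the number of order statistics is chosen.
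\end{abstract}

\section{Introduction}

Extrapolation beyond the range of the data begins with the choice of a tail model: Weibull-type or log-Weibull-type, Gumbel or Fr\'echet domain of attraction, finite or infinite variance. Rodionov \cite{R1,R2} formulated this choice as a general problem. Let $X_1,\dots,X_n$ be i.i.d.\ with a continuous cdf $F$ whose right endpoint is infinite, and write $\ov F=1-F$. Two classes $A_0$ and $A_1$ are given, the tails in $A_0$ being lighter than those in $A_1$, and one has to decide which class contains $F$.

The procedures of \cite{R1,R2} are built from a cdf $F_0$ that lies between the two classes and satisfies a monotone-ratio condition with each of their members. For several basic pairs of classes there is no such $F_0$. This is pointed out in \cite[Example 3]{R1} for heavy and super-heavy tails, and the Gumbel and Fr\'echet domains are another instance. It is therefore natural to ask whether separation is a requirement of the method or of the problem, and which pairs of tail models can be distinguished at all.

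We answer these questions. Call two models \emph{adjacent} if one of them contains every tail lying beyond some sequence of tails of the other. For example, a von Mises distribution that is lighter than each Pareto tail $x^{-m}$ belongs to the Gumbel domain. Our main result says that adjacent models cannot be distinguished even in the weakest asymptotic sense, whereas any other two disjoint Borel models can be distinguished with almost surely finitely many errors. No separating distribution, smoothness or domain of attraction is assumed. The criterion refers only to the ordering of tails and is usually checked in a line.

Section \ref{recent} recalls the standard models and the related work. Adjacency is introduced in Section \ref{adj}, and the main theorem is stated in Section \ref{main}. Section \ref{weak} identifies the weak form of separability that is necessary and sufficient for ordered models, and Section \ref{free} gives location- and scale-free procedures. The von Mises class is treated in Section \ref{mises} and the choice of the number of order statistics in Section \ref{choice}. Section \ref{proofs} contains the proofs.

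\section{Tail models and earlier work}\label{recent}

A cdf $F$ is of Weibull type if $-\ln\ov F(x)$ is regularly varying with index $1/\theta>0$. It is of log-Weibull type if $-\ln\ov F(e^x)$ is regularly varying with index $1/\vartheta>0$. The Fr\'echet domain consists of the regularly varying tails of index $-1/\gamma<0$. Put
\[
u_F(t)=\inf\{x:\ov F(x)\le 1/t\},\qquad Q_F(s)=u_F(e^s).
\]
If $E$ is standard exponential, then $Q_F(E)$ has cdf $F$.

\begin{condition}\label{vm}
The cdf $F$ is twice continuously differentiable with $F'>0$ near infinity, and $\ov F F''/(F')^2\to-\gamma-1$ for some real $\gamma=\gamma(F)$. Equivalently, $Q_F''/Q_F'\to\gamma$.
\end{condition}

This is the von Mises condition \cite[Section 1.1]{dHF}. For an infinite endpoint we have $\gamma\ge0$, and $F$ lies in the Gumbel domain if $\gamma=0$ and in the Fr\'echet domain if $\gamma>0$.

Many tests have been designed for particular pairs of models. Tests of $\gamma=0$ are given in \cite{HW,NF07,NPF} and reviewed in \cite{HP,NF08}. Weibull-type behavior is tested in \cite{GG} and super-heavy tails in \cite{FHN}. The work closest to ours is \cite{R1,R2}, which treats general separable classes. These papers give sufficient conditions for particular statistics to work.

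For abstract hypotheses, Dembo and Peres \cite{DP} showed that a strongly consistent test exists if the hypotheses lie in disjoint $F_\sigma$ sets of the weak topology. They proved a converse under integrability assumptions, and Boeken et al.\ \cite{BSGM} proved one for tests with open decision regions. Such results leave it to the user to find the $F_\sigma$ sets. Tail models are defined by limits and are typically not $F_\sigma$, so the existence of these sets is the main point to be settled here. Once they are found, our first selection rule is of the kind used in \cite{DP}. The idea of defeating a test by changing the remote tail is classical; see \cite{BS,Haw}.

Our existence proofs adapt tools from descriptive set theory. Lemma \ref{kernel} is the standard kernel argument behind Hurewicz-type theorems \cite{KLW,Sol}, and its use for ordered models follows the theory of analytic gaps \cite{Tod}. Lemma \ref{cover} is an analogue, for a pair of tail models, of the characterization of the Borel ideals on $\mathbb N$ that can be separated from their dual filters by an $F_\sigma$ set \cite{LR,DSR}. The splitting into odd and even blocks in its proof comes from filter games \cite{Laf}; see also \cite{GN}. We are not aware of an earlier necessary and sufficient condition for distinguishing tail models in terms of their ordering.

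\section{Asymptotic results}

Let $\cF$ be the set of continuous cdfs with infinite right endpoint. With the topology of the uniform norm $\|\cdot\|$ it is a Polish space, being a $G_\delta$ subset of the complete separable space of continuous cdfs. A subset of $\cF$ is \emph{analytic} if it is a continuous image of a Polish space. All Borel sets are analytic \cite{Kec}, so this is a mild measurability assumption.

\subsection{Models and adjacency. Examples}\label{adj}

For nonnegative functions write $f\preceq g$ if, for every $\varepsilon>0$, we have $f(x)\le(1+\varepsilon)g(x)$ for all large $x$. For cdfs, $F\preceq G$ means $\ov F\preceq\ov G$. Thus $F\preceq G\preceq F$ is the tail equivalence $\ov F\sim\ov G$.

\begin{definition}\label{model}
Let $\cU\subset\cF$. A nonempty set $A_0\subset\cU$ is a \emph{light model in $\cU$} if
\begin{enumerate}
\item[(i)] $F\in\cU$ and $F\preceq F'\in A_0$ imply $F\in A_0$;
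\item[(ii)] for all $F,F'\in A_0$ there is $F''\in A_0$ with $F\preceq F''$ and $F'\preceq F''$.
\end{enumerate}
A \emph{heavy model} $A_1$ is defined by reversing $\preceq$. The two models are \emph{ordered} if $\limsup_{x\to\infty}\ov F(x)/\ov G(x)<1$ for all $F\in A_0$ and $G\in A_1$.
\end{definition}

When we speak of models $A_0$ and $A_1$, the first is light and the second heavy. Unless stated otherwise, $\cU=\cF$. Then (ii) says that $A_0$ is closed under pointwise maxima of tail functions and $A_1$ under minima.

Any class $B$ generates a light model, formed by all $F$ with $\ov F\preceq\max(\ov F_1,\dots,\ov F_m)$ for some $F_1,\dots,F_m\in B$. It generates a heavy model in the same way. Analytic classes generate analytic models, since $\preceq$ is a Borel relation, and ordered classes generate ordered models. Our positive results therefore apply to arbitrary analytic classes through the models they generate. A similar enlargement of the classes appears in \cite[Remark 3]{R2}.

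\begin{definition}\label{adjacent}
Models $A_0$ and $A_1$ in $\cU$ are \emph{adjacent in $\cU$} if at least one of the following holds.
\begin{enumerate}
\item[(D0)] There are $G_1,G_2,\ldots\in A_1$ such that every $H\in\cU$ with $H\preceq G_m$ for all $m$ belongs to $A_0$.
\item[(D1)] There are $F_1,F_2,\ldots\in A_0$ such that every $H\in\cU$ with $F_m\preceq H$ for all $m$ belongs to $A_1$.
\end{enumerate}
\end{definition}

\begin{example}
If some $F_0\notin A_0\cup A_1$ satisfies $F\preceq F_0\preceq G$ for all $F\in A_0$ and $G\in A_1$, then the models are not adjacent. This covers the two main examples of \cite{R2}. The tail $\exp(-e^{\sqrt{\ln x}})$ lies between the Weibull-type and log-Weibull-type tails. The tail $\exp(-\ln x\,\ln\ln x)$ lies between the log-Weibull-type tails with $\vartheta<1$ and the regularly varying ones.
\end{example}

\begin{example}\label{exadj}
The following pairs are adjacent by definition:
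\begin{align*}
A_0&=\{\ov F\preceq x^{-m}\text{ for all }m\},& A_1&=\{x^{-m}\preceq\ov G\text{ for some }m\};\\
A_0&=\{\ov F\preceq e^{-x/m}\text{ for some }m\},& A_1&=\{e^{-x/m}\preceq\ov G\text{ for all }m\};\\
A_0&=\{\ov F\preceq x^{-1/m}\text{ for some }m\},& A_1&=\{x^{-1/m}\preceq\ov G\text{ for all }m\}.
\end{align*}
The last pair is generated by the heavy and super-heavy tails of \cite[Example 3]{R1}.
\end{example}

\begin{example}\label{exvar}
Let
\[
A_0=\Big\{F:\int_0^\infty x\ov F(x)\,dx<\infty\Big\},\qquad A_1=\Big\{G:\liminf_{x\to\infty}x^2\ov G(x)>0\Big\}.
\]
These models are ordered, and no cdf separates them. Indeed, suppose $F_0\preceq G$ for all $G\in A_1$. Then $x_j^2\ov F_0(x_j)\le4^{-j}$ for some $1\le x_j\to\infty$. Spread mass $2^j\ov F_0(x_j)$ over $[x_j,2x_j]$ for each $j$, and the remaining mass over $[0,1]$. This gives $F\in A_0$ with $\ov F(x_j)/\ov F_0(x_j)\to\infty$.

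Nevertheless, the models can be distinguished; see Example \ref{exvar2}. If $A_0$ is enlarged to $\{F:x^2\ov F(x)\to0\}$, they become adjacent, as the tails $x^{-2}/m$ show.
\end{example}

\subsection{Existence of a consistent procedure}\label{main}

A \emph{procedure} is a sequence $\varphi$ of measurable functions $\varphi_n:\mathbb R^n\to[0,1]$ giving the probability of selecting $A_1$. It is \emph{monotone} if each $\varphi_n$ is nondecreasing in every observation. Define
\[
\Err(\varphi)=\sup_{F\in A_0}\limsup_{n\to\infty}\mathbb E_F\varphi_n+\sup_{G\in A_1}\limsup_{n\to\infty}\mathbb E_G(1-\varphi_n).
\]
The limits are taken before the suprema, so no uniformity is required. Tossing a coin gives $\Err=1$, and consistency means $\Err=0$.

Fix any sequence $r_n\ge0$ with $r_n=o(n)$. We call $\varphi$ \emph{$r$-consistent} if, for each $F\in A_0\cup A_1$, the probability of selecting the wrong model is at most $n^{-2}e^{-r_n}$ for all $n\ge n_0(F)$. Such a procedure almost surely makes only finitely many errors.

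\begin{theorem}\label{T1}
Let $A_0$ and $A_1$ be disjoint analytic models.
\begin{enumerate}
\item[(a)] If they are adjacent, then $\Err(\varphi)\ge1$ for every procedure $\varphi$.
\item[(b)] If they are not adjacent, then there is a monotone $r$-consistent procedure.
\end{enumerate}
\end{theorem}

The models in Theorem \ref{T1} need not be ordered, so their tails may cross infinitely often. Part (a) does not use analyticity. It shows that the problems of Example \ref{exadj} have no solution by any method. The main assertion is (b).

\begin{remark}
For ordered models, adjacency is a very special position. Under (D0) the sequence $G_m$ determines both models:
\[
A_0=\{F:F\preceq G_m\text{ for all }m\},\qquad A_1=\{G:\min(\ov G_1,\dots,\ov G_m)\preceq\ov G\text{ for some }m\}.
\]
This is verified in Section \ref{pa}. The case (D1) is symmetric.
\end{remark}

\begin{remark}
For monotone procedures, part (a) also applies to classes that satisfy only (ii) and are closed under tail equivalence, provided the models they generate are adjacent. Indeed, if $F\preceq F'$, then $\max(\ov F,\ov F')$ is equivalent to $\ov F'$ and stochastically dominates $F$. The same argument with minima applies to the heavy class. So $\Err(\varphi)$ is the same for the classes and for the generated models.
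\end{remark}

The two structural assumptions in (b) are needed.

\begin{proposition}\label{P1}
Theorem \ref{T1}(b) becomes false, even for ordered classes, if either analyticity or condition (ii) of Definition \ref{model} is omitted.
\end{proposition}

\subsection{Weak separability and scan procedures}\label{weak}

For ordered models, the idea of comparing the sample with a separating tail can be relaxed until it becomes necessary as well as sufficient. A nonnegative function $\ell$ tending to $0$ at infinity is a \emph{lower benchmark} if $\ell\preceq\ov F$ for no $F\in A_0$. It \emph{covers} $G$ if $\ell\le\ov G$ eventually. A nonnegative function $h$ tending to $0$ is an \emph{upper benchmark} if $\ov G\preceq h$ for no $G\in A_1$. It \emph{covers} $F$ if $\ov F\le h$ eventually.

\begin{definition}
The models are \emph{weakly separable} if at least one of the following holds.
\begin{enumerate}
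\item[(S0)] A single upper benchmark $h$ covers all members of $A_0$.
\item[(S1)] A single lower benchmark $\ell$ covers all members of $A_1$.
\item[(S2)] There are upper benchmarks $h_1,h_2,\dots$ and lower benchmarks $\ell_1,\ell_2,\dots$ such that each member of $A_0$ is covered by some $h_j$ and each member of $A_1$ by some $\ell_j$.
\end{enumerate}
\end{definition}

In (S1) the tails of $A_0$ need not stay below $\ell$. Each has only to dip below $\ell$ along some sequence of points, which may depend on the tail.

Let $\widehat F_n$ be the empirical cdf, let $T_n=1-\widehat F_n$, and put
\[
\varepsilon_n=\sqrt{(r_n+2\ln n)/n}.
\]
To each benchmark we attach deterministic bounded intervals $W_n$ moving to infinity. We say that the sample
\begin{align*}
&\text{\emph{falls below} }\ell&&\text{if }\ T_n(x)<\ell(x)-\varepsilon_n\ \text{ for some }x\in W_n,\\
&\text{\emph{rises above} }h&&\text{if }\ T_n(x)>h(x)+\varepsilon_n\ \text{ for some }x\in W_n.
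\end{align*}
The \emph{scan procedure} is defined as follows. Under (S0), select $A_1$ if and only if the sample rises above $h$. Under (S1), select $A_0$ if and only if it falls below $\ell$. Under (S2), take a slowly increasing sequence $m(n)\to\infty$ and select $A_1$ if and only if
\begin{equation}\label{scan}
\begin{split}
&\min\{j\le m(n):\text{the sample does not fall below }\ell_j\}\\
&\qquad<\min\{j\le m(n):\text{the sample does not rise above }h_j\}.
\end{split}
\end{equation}
Here and below $\min\emptyset=\infty$. All three rules are monotone.

\begin{theorem}\label{T2}
For ordered analytic models the following are equivalent:
\begin{enumerate}
\item[(i)] some procedure has $\Err(\varphi)<1$;
\item[(ii)] the models are not adjacent;
\item[(iii)] the models are weakly separable;
\item[(iv)] there is an $r$-consistent scan procedure that depends only on the $k$ largest observations, where $k=k(n)$ is deterministic and $k/n\to0$.
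\end{enumerate}
\end{theorem}

In this generality the benchmarks and windows are obtained by a category argument, and we give no bound on $n_0(F)$. In concrete problems they can be written down.

\begin{example}\label{exvar2}
In Example \ref{exvar}, condition (S1) holds with $\ell(x)=1/(x^2\ln x)$ for $x\ge e$. The following simple version of the scan almost surely makes finitely many errors:
\[
\text{select }A_0\text{ if and only if }\ T_n(x)<\ell(x)\ \text{ for some }x\in[n^{1/10},n^{1/5}].
\]
Indeed, $\int_a^{a^2}x\ell(x)\,dx=\ln2$. So for large $n$ each $F\in A_0$ has $\ov F<\ell/2$ somewhere in the window, while each $G\in A_1$ has $\ov G>2\ell$ throughout it. The sampling error is almost surely $O(\sqrt{\ln n/n})$, which is negligible compared with $\ell(n^{1/5})$.
\end{example}

\subsection{Location- and scale-free procedures}\label{free}

A model is \emph{scale-invariant} if it contains $F(c\,\cdot)$ together with $F$ for every $c>0$. Let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics, and put
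\[
Y_i=\frac{X_i-X_{(\lceil n/4\rceil)}}{X_{(\lceil3n/4\rceil)}-X_{(\lceil n/4\rceil)}},\qquad i=1,\dots,n.
\]

\begin{theorem}\label{T3}
If the models are scale-invariant, then the procedures constructed for Theorems \ref{T1}(b) and \ref{T2}(iv) remain $r$-consistent when applied to $Y_1,\dots,Y_n$. Hence two disjoint scale-invariant analytic models that can be distinguished at all can be distinguished by a location- and scale-free procedure.
\end{theorem}

\begin{remark}
Independence enters the positive results only through the bound $\|\widehat F_n-F\|\le\varepsilon_n$. The procedures are therefore consistent for dependent data whenever this bound holds with probability tending to one for a known sequence $\varepsilon_n\to0$.
\end{remark}

\subsection{Model selection within the von Mises class}\label{mises}

Models in $\cF$ contain irregular tails, and one might suspect that these are responsible for Theorem \ref{T1}(a). They are not. Let $\cM$ be the set of $F\in\cF$ satisfying Condition \ref{vm}.

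\begin{theorem}\label{T4}
Let $A_0$ and $A_1$ be ordered, scale-invariant, analytic models in $\cM$.
\begin{enumerate}
\item[(a)] If they are adjacent in $\cM$, then $\Err(\varphi)\ge1$ for every procedure.
\item[(b)] Otherwise, the models they generate in $\cF$ are not adjacent. Thus there are an $r$-consistent scan procedure and an $r$-consistent location- and scale-free procedure.
\end{enumerate}
\end{theorem}

For each $\gamma_0\ge0$, the classes $\{\gamma\le\gamma_0\}$ and $\{\gamma>\gamma_0\}$ are ordered models in $\cM$; for the first, condition (ii) follows by adding quantile functions. The Pareto laws with $\gamma=\gamma_0+1/m$ show that they are adjacent in $\cM$. For $\gamma_0=0$ we can say exactly which null hypotheses are testable.

\begin{corollary}\label{C1}
Let $A_0\subset\{F\in\cM:\gamma(F)=0\}$ be a scale-invariant analytic light model in $\cM$. It can be consistently distinguished from $\{G\in\cM:\gamma(G)>0\}$ if and only if the inclusion is strict.
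\end{corollary}

\subsection{The number of order statistics}\label{choice}

The choice of $k$ in tests about tails is described as an open problem in \cite{R2}, following \cite{HP}. As far as consistency is concerned, Theorem \ref{T2} leaves two possibilities for ordered analytic models. Either a deterministic $k=o(n)$, depending only on the models, is enough, or no rule works, even one that uses the data.

Tests of $\gamma=0$ are usually studied under a second-order condition, so we treat this case separately. Let $\cM_2$ be the set of $F\in\cM$ for which
\[
A_F(t)=\frac{t\,u_F''(t)}{u_F'(t)}+1-\gamma(F)=\frac{Q_F''(\ln t)}{Q_F'(\ln t)}-\gamma(F)
\]
eventually has constant sign and $|A_F|$ is regularly varying with some index $\rho\le0$. This implies the usual second-order condition \cite[Theorem 2.3.12]{dHF}.

\begin{theorem}\label{T5}
Suppose that $\limsup_n\mathbb E_F\varphi_n\le\alpha$ for every $F\in\cM_2$ with $\gamma(F)=0$. Then
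\[
\inf\Big\{\liminf_{n\to\infty}\mathbb E_G\varphi_n:\ G\in\cM_2,\ \gamma(G)>0\Big\}\le\alpha .
\]
\end{theorem}

This does not contradict the limit theorems for tests such as those of \cite{NF07,NPF}. Those theorems tie $k$ to the unknown $F$ by conditions like $\sqrt k\,A_F(n/k)\to0$. Theorem \ref{T5} shows that no method of choosing $k$ makes these tests, or any others, asymptotically valid and consistent on all of $\cM_2$. The null distribution in the proof has $\rho=0$, and the alternatives have $\rho<0$.

\section{Proofs}\label{proofs}

Write $d$ for the total variation distance, and let $\Omega_n=\{\|\widehat F_n-F\|\le\varepsilon_n\}$, where $F$ is the true cdf. The Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant \cite{Mas} gives
\[
P(\Omega_n^c)\le2e^{-2n\varepsilon_n^2}\le n^{-2}e^{-r_n},\qquad n\ge2.
\]
So a procedure is $r$-consistent if it is correct on $\Omega_n$ for all $n\ge n_0(F)$.

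\subsection{Proof of Theorem \ref{T1}(a)}\label{pa}

The following diagonal argument holds for any two classes $A_0$ and $A_1$.

\begin{lemma}\label{diag}
Suppose that $H_1,H_2,\ldots\in A_1$ can be constructed successively so that, once $H_m$ is fixed, $d(H_m,H_{m+1})$ can be made smaller than any prescribed positive number. Suppose also that the resulting sequence always converges in $d$ to some $H\in A_0$. Then $\Err(\varphi)\ge1$ for every $\varphi$. The same holds with $A_0$ and $A_1$ interchanged.
\end{lemma}

\begin{proof}
Let $\beta=\inf_{G\in A_1}\liminf_n\mathbb E_G\varphi_n$, so that the second term of $\Err(\varphi)$ is $1-\beta$. Given $H_m$, choose $n_m>n_{m-1}$ with $\mathbb E_{H_m}\varphi_{n_m}\ge\beta-1/m$. Then choose $H_{m+1}$ with $d(H_m,H_{m+1})\le2^{-m}/n_m$. It follows that $d(H_m,H)\le2^{1-m}/n_m$, and hence
\[
\mathbb E_H\varphi_{n_m}\ge\mathbb E_{H_m}\varphi_{n_m}-n_m\,d(H_m,H)\ge\beta-1/m-2^{1-m}.
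\]
So the first term of $\Err(\varphi)$ is at least $\beta$. For the last assertion, replace $\varphi$ by $1-\varphi$.
\end{proof}

Assume (D0). Each $g_m=\min(\ov G_1,\dots,\ov G_m)$ is the tail function of a member of $A_1$. Put $\ov H_1=g_1$. Suppose $\ov H_m=g_m$ eventually, and take a large $x_m>x_{m-1}+1$ such that this equality holds on $[x_m,\infty)$. Keep $H_{m+1}=H_m$ on $(-\infty,x_m]$, and for $x\ge x_m$ set
\[
\ov H_{m+1}(x)=(1-w(x))g_m(x)+w(x)g_{m+1}(x),\qquad w(x)=\min(x-x_m,1).
\]
This function is continuous, and it is nonincreasing because $g_{m+1}\le g_m$. Thus $H_{m+1}\in A_1$. Moreover $d(H_m,H_{m+1})\le\ov H_m(x_m)$, which is as small as we wish. The limit $H\in\cF$ satisfies $\ov H\le g_m$ on $[x_m,\infty)$ for every $m$. So $H\in A_0$ by (D0), and Lemma \ref{diag} applies.

Assume (D1), and put $f_m=\max(\ov F_1,\dots,\ov F_m)$ and $\ov H_1=f_1$. Proceed in the same way, now setting
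\[
\ov H_{m+1}(x)=\min\{f_m(x_m),f_{m+1}(x)\},\qquad x\ge x_m.
\]
Then $\ov H_{m+1}=f_{m+1}$ eventually, so $H_{m+1}\in A_0$. We also require $f_m(x_m)\le1/m$, so that the limit $H$ is a cdf. It satisfies $\ov H\ge f_m$ on $[x_m,\infty)$. So $H\in A_1$, and Lemma \ref{diag} applies again. \qed

\medskip
It remains to verify the description of ordered models under (D0) given after Theorem \ref{T1}. The formula for $A_0$ is immediate. Suppose that $G\in A_1$ satisfies $g_m\preceq\ov G$ for no $m$. Then in the construction above we may choose $x_m$ with $g_m(x_m)>\ov G(x_m)$. The limit $H\in A_0$ has $\limsup\ov H/\ov G\ge1$, which contradicts the ordering.

\subsection{Proof of Theorem \ref{T1}(b)}

\begin{lemma}\label{kernel}
Let $A$ be an analytic set and $\mathcal I$ a family of subsets of $A$. If $A$ is not a countable union of members of $\mathcal I$, then there are a nonempty complete separable metric space $P$ and a continuous map $\pi:P\to A$ such that $\pi(U)\notin\mathcal I$ for every nonempty open $U\subset P$.
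\end{lemma}

\begin{proof}
Let $\pi$ map a complete separable metric space $P_0$ continuously onto $A$. Let $O$ be the union of all open sets whose images can be covered by countably many members of $\mathcal I$. By the Lindel\"of property, $\pi(O)$ can be covered in this way too. Hence the closed set $P=P_0\setminus O$ is nonempty. If $U\subset P_0$ is open and $\pi(U\cap P)\in\mathcal I$, then $\pi(U)\subset\pi(O)\cup\pi(U\cap P)$ can be covered. So $U\subset O$ and $U\cap P=\emptyset$.
\end{proof}

For nonempty sets $S\subset A_1$ and $S'\subset A_0$ and a bounded function $f$, define the one-sided Kolmogorov distances
\[
\Delta_1(f,S)=\inf_{G\in S}\sup_x\big(\ov G(x)-f(x)\big),\qquad
\Delta_0(f,S')=\inf_{F\in S'}\sup_x\big(f(x)-\ov F(x)\big).
\]
Both are $1$-Lipschitz in $f$. Call $S$ \emph{detached} if $\Delta_1(\ov F,S)>0$ for every $F\in A_0$. Call $S'$ \emph{detached} if $\Delta_0(\ov G,S')>0$ for every $G\in A_1$.

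\begin{lemma}\label{cover}
If (D1) fails, then $A_1$ is a countable union of detached sets. If (D0) fails, the same is true of $A_0$.
\end{lemma}

\begin{proof}
Suppose that $A_1$ is not such a union. We show that (D1) holds. Take $P$ and $\pi:P\to A_1$ from Lemma \ref{kernel}, and a countable base $\mathcal B$ of nonempty open subsets of $P$. For each $U\in\mathcal B$ the set $\pi(U)$ is not detached, so there is $F_U\in A_0$ such that
\begin{equation}\label{approx}
\text{for every }\eta>0\text{ some }G\in\pi(U)\text{ satisfies }\ov G\le\ov F_U+\eta\text{ on }\mathbb R.
\end{equation}
We claim that the countable family $(F_U)$ verifies (D1). Let $H\in\cF$ satisfy $F_U\preceq H$ for all $U\in\mathcal B$. Choose numbers $t(U,j)$ such that
\[
\ov F_U<(1+1/j)\ov H\quad\text{on }[t(U,j),\infty).
\]

We construct two members of $A_1$ that take turns at staying almost below $\ov H$. Take any $U_1,U_2\in\mathcal B$ and put $a_1=t(U_1,1)$. Given $U_j$, $U_{j+1}$ and $a_j\ge t(U_j,j)$, define
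\[
a_{j+1}=\max\{a_j+1,\ t(U_{j+1},j+1)\},\qquad
O_j=\big\{G\in\cF:\ov G<(1+1/j)\ov H\text{ on }[a_j,a_{j+1}]\big\}.
\]
The set $O_j$ is open. The function $(1+1/j)\ov H-\ov F_{U_j}$ has a positive minimum on $[a_j,a_{j+1}]$, so $O_j$ meets $\pi(U_j)$ by \eqref{approx}. Hence we can choose $U_{j+2}\in\mathcal B$, of diameter at most $1/j$, whose closure lies in $U_j\cap\pi^{-1}(O_j)$.

By completeness, the sets $U_j$ with odd $j$ have a common point $p$, and those with even $j$ have a common point $q$. Put $G'=\pi(p)$ and $G''=\pi(q)$. Then $G'\in O_j$ for all odd $j$ and $G''\in O_j$ for all even $j$. Therefore $\min(\ov{G'},\ov{G''})\preceq\ov H$. Since $A_1$ is a heavy model, $H\in A_1$. This proves (D1).

For the second assertion, reverse the inequalities. One obtains $G_U\in A_1$ such that, for every $\eta>0$, some $F\in\pi(U)$ has $\ov F\ge\ov G_U-\eta$. If $H\preceq G_U$ for all $U$, apply the same construction to the open sets $O_j=\{F:\ov H<(1+1/j)\ov F\text{ on }[a_j,a_{j+1}]\}$. It gives $F',F''\in A_0$ with $\ov H\preceq\max(\ov{F'},\ov{F''})$. So $H\in A_0$, and (D0) holds.
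\end{proof}

If the models are not adjacent, write $A_1=\bigcup_iS_i$ and $A_0=\bigcup_jS'_j$ with detached sets. Put
\[
I_n=\min\{i:\Delta_1(T_n,S_i)\le\varepsilon_n\},\qquad J_n=\min\{j:\Delta_0(T_n,S'_j)\le\varepsilon_n\},
\]
and select $A_1$ if and only if $I_n<J_n$. The distances are infima of continuous functions of the sample, so the rule is measurable. Increasing an observation cannot increase $I_n$ or decrease $J_n$, so the rule is monotone.

Let the true cdf be $G\in S_i$. On $\Omega_n$ we have $I_n\le i$. For each of the finitely many $j\le i$ and all large $n$, we also have on $\Omega_n$
\[
\Delta_0(T_n,S'_j)\ge\Delta_0(\ov G,S'_j)-\varepsilon_n>\varepsilon_n .
\]
Thus $J_n>i$, and $A_1$ is selected. If the true cdf lies in $S'_j$, the same argument gives $J_n\le j<I_n$. \qed

\subsection{Proof of Proposition \ref{P1}}

Let $N$ and $A_1$ be the light and heavy models in the first line of Example \ref{exadj}, and let $\mathcal W$ be a free ultrafilter on $\mathbb N$. Put
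\[
A_0'=\Big\{F\in N:\lim_{j\to\mathcal W}e^j\ov F(j)<\infty\Big\}\ \subset\ A_0''=\Big\{F\in N:\liminf_{j\to\infty}e^j\ov F(j)<\infty\Big\}.
\]
Then $A_0'$ is a light model, and $A_0''$ is a Borel class satisfying condition (i). For both classes (D0) fails, as the tail $e^{-\sqrt x}$ shows.

Condition (D1) fails too. Given $F_1,F_2,\ldots\in N$, choose $y_m>y_{m-1}+1$ such that $\ov F_i\le x^{-m}$ on $[y_m,\infty)$ for $i\le m$. Take a tail that passes from $x^{-(m-1)}$ to $x^{-m}$ on $[y_m,y_m+1]$ as in Section \ref{pa}. It belongs to $N$ and eventually dominates each $\ov F_i$.

It remains to show that $\Err(\varphi)\ge1$ for the pair $A_0',A_1$. Let $\beta$ be as in Lemma \ref{diag}. Start with two copies of the standard exponential law and modify them alternately. At step $m$, take $y$ beyond all points used earlier and so large that $e^{-x}\le x^{-m}$ for $x\ge y$. Replace the tail of the current copy on $[y,\infty)$ by $\min(e^{-y},x^{-m})$. The result lies in $A_1$, so under it $\mathbb E\varphi_{n_m}\ge\beta-1/m$ for some $n_m>n_{m-1}$. From a point where this tail is smaller than $1/(mn_m)$, bring it back down to $e^{-x}$ within a unit interval.

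Both limits belong to $N$ and have $\limsup_n\mathbb E\varphi_n\ge\beta$. At each integer $j$, at least one of the two limit tails equals $e^{-j}$. So one of them does so on a set from $\mathcal W$, and that one belongs to $A_0'$. \qed

\subsection{Proof of Theorem \ref{T2}}

The implication (i)$\Rightarrow$(ii) is Theorem \ref{T1}(a), and (iv)$\Rightarrow$(i) is obvious.

\medskip\noindent
\textbf{Construction of the benchmarks: (ii)$\Rightarrow$(iii).}
For nonempty $S'\subset A_0$ put $h_{S'}=\sup_{F\in S'}\ov F$. This function is nonincreasing. If $\ov G\preceq h_{S'}$ for no $G\in A_1$, then it tends to $0$ and is an upper benchmark covering all members of $S'$.

Suppose that $A_0$ cannot be covered by countably many upper benchmarks. We prove (S1). Apply Lemma \ref{kernel} to the family of those $S'$ for which $h_{S'}$ is an upper benchmark. Let $U_1,U_2,\dots$ be a base of nonempty open subsets of $P$, and put $b_i=h_{\pi(U_i)}$. Then there are $G_i\in A_1$ with $\ov G_i\preceq b_i$.

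Let $G\in A_1$. Since the models are ordered, the closed sets
\[
\big\{p\in P:\ \ov{\pi(p)}\le\ov G\text{ on }[L,\infty)\big\},\qquad L=1,2,\dots,
\]
cover $P$. By the Baire category theorem one of them contains some $U_i$. Hence
\begin{equation}\label{baire}
\text{for each }G\in A_1\text{ there is }i\text{ such that }b_i\le\ov G\text{ eventually.}
\end{equation}

Since (D0) fails, there is $H\in\cF\setminus A_0$ with $\ov H\preceq\ov G_i\preceq b_i$ for all $i$. Choose $y_m\uparrow\infty$ such that $(1-1/m)\ov H\le b_i$ on $[y_m,\infty)$ for all $i\le m$. Put $\ell=(1-1/m)\ov H$ on $[y_m,y_{m+1})$, and $\ell=0$ to the left of $y_1$. Then $\ell\sim\ov H$ and $H\notin A_0$, so $\ell$ is a lower benchmark. Also $\ell\le b_i$ eventually for each $i$. By \eqref{baire}, $\ell$ covers every member of $A_1$, which is (S1).

Suppose next that $A_1$ cannot be covered by countably many lower benchmarks. The same argument with infima gives functions $b_i$ and cdfs $F_i\in A_0$ such that $b_i\preceq\ov F_i$ and each tail of $A_0$ is eventually at most some $b_i$. Since (D1) fails, there is $H\notin A_1$ with $b_i\preceq\ov H$ for all $i$. Then $h=(1+1/m)\ov H$ on suitable intervals $[y_m,y_{m+1})$ verifies (S0).

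In the remaining case both countable coverings exist, and this is (S2).

\medskip\noindent
\textbf{Construction of the windows: (iii)$\Rightarrow$(iv).}
The points at which a tail crosses a benchmark depend on that tail. To find windows that work for all tails, we use the theorem of Jalali-Naini and Talagrand \cite{Tal}; see also \cite[Section 4.1]{BJ}.

\begin{quote}
If a proper filter on $\mathbb N$ contains all cofinite sets and has the Baire property as a subset of $\{0,1\}^{\mathbb N}$, then there are integers $a_1<a_2<\cdots$ such that each member of the filter meets $[a_m,a_{m+1})$ for all but finitely many $m$.
\end{quote}

Analytic sets have the Baire property \cite[Theorem 21.6]{Kec}.

\begin{lemma}\label{window}
Let the models be ordered and analytic, and let $\ell$ be a lower benchmark. There are windows $W_n$ such that, on $\Omega_n$ and for $n\ge n_0(F)$, the sample falls below $\ell$ if the true cdf $F$ lies in $A_0$, and does not fall below $\ell$ if $\ell$ covers $F$. The symmetric statement holds for an upper benchmark and $A_1$.
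\end{lemma}

\begin{proof}
Fix $F_*\in A_0$ and put $\eta_j=\ov F_*(j+1)/j$. This sequence is positive and decreasing. For $F\in A_0$ let
\[
V(F)=\big\{j\ge1:\ \ov F(x)+\eta_j<\ell(x)\text{ for some }x\in[j,j+1)\big\}.
\]
If $j\notin V(F)$, then $\ell\le(1+1/j)\max(\ov F,\ov F_*)$ on $[j,j+1)$. This maximum is the tail of a member of $A_0$, and $\ell$ is a lower benchmark. Hence $V(F)$ is infinite.

If $\ov{F''}=\max(\ov F,\ov{F'})$, then $V(F'')\subset V(F)\cap V(F')$. So the sets $D\subset\mathbb N$ for which $V(F)\setminus D$ is finite for some $F\in A_0$ form a proper filter containing all cofinite sets. For each $j$ the condition $j\in V(F)$ is open in $F$. Thus $V$ is a Borel map and the filter is analytic.

Take $(a_m)$ from the theorem quoted above. Choose $\mu(n)\to\infty$ so slowly that $2\varepsilon_n\le\eta_{a_{\mu(n)+1}}$ for large $n$, and put $W_n=[a_{\mu(n)},a_{\mu(n)+1}]$. For $F\in A_0$ and large $n$ there is $x\in W_n$ with $\ov F(x)<\ell(x)-2\varepsilon_n$. On $\Omega_n$ this gives $T_n(x)<\ell(x)-\varepsilon_n$. If instead $\ell$ covers the true cdf, then on $\Omega_n$ we have $T_n\ge\ell-\varepsilon_n$ throughout $W_n$ for large $n$.

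For an upper benchmark $h$ and $G\in A_1$, use
\[
V(G)=\big\{j\ge1:\ \ov G(x)>h(x)+\eta_j\text{ for some }x\in[j,j+1)\big\}.
\]
Since the models are ordered, $\eta_j\le\ov G/j$ on $[j,j+1)$ for large $j$. So if $V(G)$ were finite, we would have $\ov G\preceq h$. The rest is unchanged, with minima in place of maxima.
\end{proof}

Under (S0) or (S1), Lemma \ref{window} gives $r$-consistency directly. Under (S2), let the true cdf $G\in A_1$ be covered by $\ell_i$. On $\Omega_n$ and for large $n$, the sample does not fall below $\ell_i$ and rises above each of $h_1,\dots,h_i$. So \eqref{scan} holds. The case of $A_0$ is symmetric.

Finally, a scan compares $T_n(x)$ with numbers not exceeding $p_n=\varepsilon_n+\sup_{W_n}b$, where $b$ is the benchmark, and $p_n\to0$. If $k>np_n$, its outcome is determined by $\min(T_n,k/n)$, and hence by the $k$ largest observations. Since $T_n(x)\le i/n$ is equivalent to $X_{(n-i)}\le x$, the scan amounts to comparing finitely many order statistics with fixed thresholds. In particular, it is measurable. Under (S2), let $m(n)\to\infty$ so slowly that the largest $p_n$ among the benchmarks with $j\le m(n)$ still tends to $0$. \qed

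\subsection{Proof of Theorem \ref{T3}}

Fix the true cdf $F$. On $\Omega_n$ and for large $n$, the two empirical quartiles lie in the disjoint compact sets $F^{-1}([0.2,0.3])$ and $F^{-1}([0.7,0.8])$. So there is $M=M(F)\ge1$ such that the lower quartile lies in $[-M,M]$ and the interquartile range lies in $[1/M,M]$. Consequently $\psi_-(X_i)\le Y_i\le\psi_+(X_i)$ for all $i$, where
\[
\psi_+(x)=\max\Big\{M(x+M),\frac{x+M}{M}\Big\},\qquad
\psi_-(x)=\min\Big\{M(x-M),\frac{x-M}{M}\Big\}.
\]
These are increasing homeomorphisms of $\mathbb R$, so applying either to the sample and to its law leaves the event $\Omega_n$ unchanged.

Let $F\in A_0$. Since $\psi_+(x)\le2Mx$ eventually, the law of $\psi_+(X_1)$ belongs to $A_0$. On $\Omega_n$ and for large $n$, the procedure therefore selects $A_0$ when applied to $(\psi_+(X_i))_i$. By monotonicity it selects $A_0$ when applied to $(Y_i)_i$. For $F\in A_1$, use $\psi_-$, which is eventually at least $x/(2M)$. \qed

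\subsection{Proofs of Theorem \ref{T4} and Corollary \ref{C1}}

We use three elementary facts.
\begin{enumerate}
\item[(F1)] For $F\in\cM$, L'H\^opital's rule gives $Q_F'/Q_F\to\gamma(F)$.
\item[(F2)] If $F\preceq G\in\cM$, then $Q_F(s)\le Q_G(s+1)=O(Q_G(s))$ for large $s$. Conversely, if $Q_F\le Q_G$ eventually, then $F\preceq G$.
\item[(F3)] Let $Q^{(m)}$ and $Q$ be $C^1$ functions on $[0,\infty)$ that have positive derivatives and tend to infinity. If $Q^{(m)}\to Q$ in $C^1$ on compact sets, then the laws of $Q^{(m)}(E)$ converge to the law of $Q(E)$ in $d$. Indeed, the densities converge almost everywhere, and Scheff\'e's theorem applies.
\end{enumerate}

\begin{lemma}\label{smooth}
Under the assumptions of Theorem \ref{T4}, let $B$ be one of the two models and let $G_1,G_2,\ldots\in B$. One can construct $H_1,H_2,\ldots\in B$ successively, with $d(H_m,H_{m+1})$ as small as desired at each step, so that $H_m$ converges in $d$ to some $H\in\cM$ with $\gamma(H)=\lim_m\gamma(H_m)$. Moreover, $G_j\preceq H$ for all $j$ if $B=A_0$, and $H\preceq G_j$ for all $j$ if $B=A_1$.
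\end{lemma}

\begin{proof}
Put $\sigma=1$ if $B=A_0$ and $\sigma=-1$ if $B=A_1$. By condition (ii), scale invariance and (F2), we can choose recursively members of $B$ whose quantile functions $Q_j$ eventually satisfy
\begin{equation}\label{chain}
Q_j^\sigma\ge2\,Q_{G_j}^\sigma,\qquad Q_j^\sigma\ge Q_{j-1}^\sigma .
\end{equation}
Let $\gamma_j$ be their indices. The sequence $\sigma\gamma_j$ is nondecreasing. It is bounded, because $\gamma_j\ge0$ and, when $\sigma=1$, $\gamma_j\le\gamma(G)$ for any $G\in A_1$. Let $\gamma=\lim\gamma_j$. After a change on a bounded interval, each $Q_j$ is positive and $C^2$ on $[0,\infty)$, with $Q_j'>0$.

\smallskip\noindent
\textbf{The summands.} Put $\delta_j=2^{-j}$. For constants $c_j>0$ to be chosen, define
\[
R_j=\frac{Q_j^\sigma}{1+c_jQ_j^{-\delta_j}},\qquad
w_j=\frac{c_jQ_j^{-\delta_j}}{1+c_jQ_j^{-\delta_j}}\in(0,1),\qquad
\lambda_j=\sigma+\delta_jw_j .
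\]
Then $\sigma\lambda_j\ge1/2$, and differentiation gives
\begin{equation}\label{ratios}
\frac{R_j'}{R_j}=\lambda_j\frac{Q_j'}{Q_j},\qquad
\frac{R_j''}{R_j'}=\frac{Q_j''}{Q_j'}+\Big(\lambda_j-1-\frac{\delta_j^2w_j(1-w_j)}{\lambda_j}\Big)\frac{Q_j'}{Q_j}.
\end{equation}
In particular, every $R_j'$ has sign $\sigma$. As $s\to\infty$ we have $w_j\to0$, so $R_j\sim Q_j^\sigma$ and both ratios in \eqref{ratios} tend to $\sigma\gamma_j$. For fixed $j$, the ratios are bounded on $[0,\infty)$ uniformly in $c_j$. Hence $R_j\to0$ in $C^2$ on compact sets as $c_j\to\infty$.

Choose $s_j\ge j$ such that $Q_j'/Q_j$ and $Q_j''/Q_j'$ are within $\delta_j$ of $\gamma_j$ on $[s_j,\infty)$. On this half-line both ratios in \eqref{ratios} are within $C\delta_j$ of $\sigma\gamma_j$, where $C$ depends on neither $j$ nor $c_j$. Take $c_1=1$, and for $j\ge2$ require $c_j$ to be so large that
\begin{equation}\label{small}
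R_j+|R_j'|+|R_j''|\le\delta_j\min(R_1,|R_1'|)\quad\text{on }[0,s_j].
\end{equation}
Then $R=\sum_jR_j$ converges in $C^2$ on compact sets. Put
\[
Q=R^\sigma,\qquad Q^{(m)}=(R_1+\dots+R_m)^\sigma .
\]
These functions have positive derivatives and tend to infinity; for $\sigma=-1$, note that $R\to0$ by dominated convergence. Let $H$ and $H_m$ be the laws of $Q(E)$ and $Q^{(m)}(E)$. By (F3), $H_m\to H$ in $d$, and $d(H_m,H_{m+1})$ can be made arbitrarily small by increasing $c_{m+1}$.

\smallskip\noindent
\textbf{The von Mises condition.} Let $\kappa_j=C\delta_j+|\gamma_j-\gamma|$, so that $\kappa_j\to0$. Combining \eqref{small} with the bound on $[s_j,\infty)$, we get for $j\ge2$ and all $s\ge0$
\begin{equation}\label{two}
\begin{split}
|R_j'-\sigma\gamma R_j|&\le\kappa_jR_j+(1+\gamma)\delta_jR_1,\\
|R_j''-\sigma\gamma R_j'|&\le\kappa_j|R_j'|+(1+\gamma)\delta_j|R_1'|.
\end{split}
\end{equation}
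For each fixed $j\ge1$, the left-hand sides are $o(R)$ and $o(|R'|)$, respectively, as $s\to\infty$. If $\gamma_j=\gamma$, this follows from the limits in \eqref{ratios}. Otherwise $\sigma\gamma_i>\sigma\gamma_j$ for some $i$. Then $R_j=o(R_i)$ and $R_j'=o(|R_i'|)$, and the claim follows from the boundedness of the ratios.

Now sum \eqref{two} over $j>J$, using $|R'|=\sum_j|R_j'|$. We find that the upper limits of $|R'/R-\sigma\gamma|$ and $|R''/R'-\sigma\gamma|$ are at most $\sup_{j>J}\kappa_j+(1+\gamma)2^{-J}$. Since $J$ is arbitrary,
\[
\frac{Q''}{Q'}=\frac{R''}{R'}+(\sigma-1)\frac{R'}{R}\ \longrightarrow\ \sigma\gamma+(\sigma-1)\sigma\gamma=\gamma .
\]
Thus $H\in\cM$ and $\gamma(H)=\gamma$. The argument for fixed $j$, with $\gamma_m$ in place of $\gamma$, shows that $H_m\in\cM$ and $\gamma(H_m)=\gamma_m$.

\smallskip\noindent
\textbf{The ordering.} By \eqref{chain}, $(Q^{(m)})^\sigma\le mQ_m^\sigma$ eventually. So $H_m\in B$ by scale invariance and condition (i). Also, for each $j$ we eventually have $Q^\sigma\ge R_j\ge Q_j^\sigma/2\ge Q_{G_j}^\sigma$. The last assertion of the lemma now follows from (F2).
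\end{proof}

To prove Theorem \ref{T4}(a), apply Lemma \ref{smooth} to the sequence given by (D0) or (D1). The limit $H$ belongs to the other model, so Lemma \ref{diag} gives $\Err(\varphi)\ge1$.

For (b), let $\widehat A_0$ and $\widehat A_1$ be the generated models in $\cF$. They are ordered, analytic and scale-invariant, and $\widehat A_i\cap\cM=A_i$. Given $G_m\in\widehat A_1$, choose $G_m'\in A_1$ with $G_m'\preceq G_m$. Since (D0) fails in $\cM$, there is $H\in\cM\setminus A_0$ with $H\preceq G_m'$ for all $m$. This $H$ is not in $\widehat A_0$, so (D0) fails for the generated models. Condition (D1) is treated in the same way, and Theorems \ref{T2} and \ref{T3} apply.

In Corollary \ref{C1}, condition (D1) always fails. Indeed, by Lemma \ref{smooth} each sequence in $A_0$ has an upper bound $H\in\cM$ with $\gamma(H)=0$. Next, every cdf in $\cM$ with $\gamma=0$ is lighter than every cdf with $\gamma>0$, and only those with $\gamma=0$ are lighter than all Pareto tails $x^{-m}$. So (D0) holds exactly when $A_0=\{F\in\cM:\gamma(F)=0\}$. \qed

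\subsection{Proof of Theorem \ref{T5}}

Let $\tau_j(s)=\eta_je^{-s/j}$ for $j\ge2$, where $\eta_2=\eta_3=1$ and the other $\eta_j>0$ are chosen below. For $m\ge3$ let $H_m$ be the law of $Q^{(m)}(E)$, where $Q^{(m)}=(\tau_2+\dots+\tau_m)^{-1}$. Put $\gamma=1/m$, $\rho=1/m-1/(m-1)<0$ and $b=\eta_{m-1}/\eta_m$. For large $s$, expansion in a geometric series gives
\[
Q^{(m)}(s)=\eta_m^{-1}e^{\gamma s}\big(1-be^{\rho s}+o(e^{\rho s})\big),
\]
and this series of exponentials may be differentiated term by term. Therefore
\[
\frac{(Q^{(m)})''(s)}{(Q^{(m)})'(s)}-\gamma\ \sim\ -\frac{b\rho(\gamma+\rho)}{\gamma}\,e^{\rho s},
\qquad\text{where }\ \gamma+\rho=\frac{m-2}{m(m-1)}>0 .
\]
So $H_m\in\cM_2$ and $\gamma(H_m)=1/m>0$.

Given $\eta_2,\dots,\eta_j$ with $j\ge3$, choose $s_j>s_{j-1}+1$, starting from $s_2=0$, such that $\sum_{i<j}\tau_i\le j^{-3}\tau_j$ on $[s_j,\infty)$. Then take $\eta_{j+1}$ so small that $\tau_{j+1}\le2^{-j}\tau_2$ on $[0,s_j]$. By (F3), decreasing $\eta_{j+1}$ further makes $d(H_j,H_{j+1})$ as small as we wish.

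Put $M_p=\sum_{i\ge2}i^{-p}\tau_i$ for $p=0,1,2$, and let $H$ be the law of $Q(E)$ with $Q=1/M_0$. By (F3), $H_m\to H$ in $d$. On $[s_j,s_{j+1}]$ the terms $\tau_i$ with $i<j$ sum to at most $j^{-3}\tau_j$. The terms with $i\ge j+2$ sum to at most $\tau_2\le j^{-3}\tau_j$. Hence, uniformly on this interval,
\[
M_p=j^{-p}(\tau_j+\tau_{j+1})\big(1+O(1/j)\big),\qquad
\frac{Q''}{Q'}=\frac{2M_1}{M_0}-\frac{M_2}{M_1}=\frac{1+O(1/j)}{j}.
\]
Thus $\gamma(H)=0$ and $A_H$ is eventually positive. A bounded change of $s$ changes $j$ by a bounded amount, so $A_H$ is slowly varying. Hence $H\in\cM_2$. Lemma \ref{diag}, applied to $\{F\in\cM_2:\gamma(F)=0\}$ and $\{G\in\cM_2:\gamma(G)>0\}$, completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{BS} Bahadur, R.R., Savage, L.J.: The nonexistence of certain statistical procedures in nonparametric problems. Ann. Math. Statist. 27, 1115--1122 (1956)

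\bibitem{BJ} Bartoszy\'nski, T., Judah, H.: Set Theory: On the Structure of the Real Line. A K Peters (1995)

\bibitem{BSGM} Boeken, P., Skapinakis, E., Genin, K., Mooij, J.M.: Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946 (2026)

\bibitem{DSR} Debs, G., Saint Raymond, J.: Filter descriptive classes of Borel functions. Fund. Math. 204, 189--213 (2009)

\bibitem{DP} Dembo, A., Peres, Y.: A topological criterion for hypothesis testing. Ann. Statist. 22, 106--117 (1994)

\bibitem{FHN} Fraga Alves, I., de Haan, L., Neves, C.: A test procedure for detecting super-heavy tails. J. Statist. Plann. Inference 139, 213--227 (2009)

\bibitem{GG} Goegebeur, Y., Guillou, A.: Goodness-of-fit testing for Weibull-type behavior. J. Statist. Plann. Inference 140, 1417--1436 (2010)

\bibitem{GN} Guzm\'an Gonz\'alez, O., Navarro-Castillo, J.: Ideals dichotomies in the Solovay model. arXiv:2612.16133 (2026)

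\bibitem{dHF} de Haan, L., Ferreira, A.: Extreme Value Theory: An Introduction. Springer (2006)

\bibitem{HW} Hasofer, A.M., Wang, Z.: A test for extreme value domain of attraction. J. Amer. Statist. Assoc. 87, 171--177 (1992)

\bibitem{Haw} Hawkins, D.L.: Can the finiteness of a mean be tested? Statist. Probab. Lett. 32, 273--279 (1997)

\bibitem{HP} H\"usler, J., Peng, L.: Review of testing issues in extremes: in honor of Professor Laurens de Haan. Extremes 11, 99--111 (2008)

\bibitem{Kec} Kechris, A.S.: Classical Descriptive Set Theory. Springer (1995)

\bibitem{KLW} Kechris, A.S., Louveau, A., Woodin, W.H.: The structure of $\sigma$-ideals of compact sets. Trans. Amer. Math. Soc. 301, 263--288 (1987)

\bibitem{LR} Laczkovich, M., Rec{\l}aw, I.: Ideal limits of sequences of continuous functions. Fund. Math. 203, 39--46 (2009)

\bibitem{Laf} Laflamme, C.: Filter games and combinatorial properties of strategies. Contemp. Math. 192, 51--67 (1996)

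\bibitem{Mas} Massart, P.: The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. Ann. Probab. 18, 1269--1283 (1990)

\bibitem{NF07} Neves, C., Fraga Alves, M.I.: Semi-parametric approach to the Hasofer--Wang and Greenwood statistics in extremes. TEST 16, 297--313 (2007)

\bibitem{NF08} Neves, C., Fraga Alves, M.I.: Testing extreme value conditions: an overview and recent approaches. REVSTAT 6, 83--100 (2008)

\bibitem{NPF} Neves, C., Picek, J., Fraga Alves, M.I.: The contribution of the maximum to the sum of excesses for testing max-domains of attraction. J. Statist. Plann. Inference 136, 1281--1301 (2006)

\bibitem{R1} Rodionov, I.V.: On discrimination between classes of distribution tails. Probl. Inf. Transm. 54, 124--138 (2018); arXiv:2202.11619

\bibitem{R2} Rodionov, I.: Location- and scale-free procedures for distinguishing between distribution tail models. arXiv:2301.03894 (2023)

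\bibitem{Sol} Solecki, S.: Covering analytic sets by families of closed sets. J. Symbolic Logic 59, 1022--1031 (1994)

\bibitem{Tal} Talagrand, M.: Compacts de fonctions mesurables et filtres non mesurables. Studia Math. 67, 13--43 (1980)

\bibitem{Tod} Todor\v{c}evi\'c, S.: Analytic gaps. Fund. Math. 150, 55--66 (1996)

\end{thebibliography}

\end{document}
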